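\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vp}{\operatorname{vec}_+}
\newcommand{\patt}{\mathbf{patt}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{High-Dimensional Theory for Graphical SLOPE: Exact Recovery of Unknown Symmetries and an Exponential Gain over the Graphical Lasso}
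\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that Graphical SLOPE adapts exactly to unknown symmetries. Suppose that a correlation matrix is invariant under a group of signed permutations with large orbits. For suitably decreasing weights, the estimate computed from the data then equals, with high probability, the estimate of an oracle that knows the group. This identity requires no irrepresentability, sparsity, eigenvalue or signal-strength condition. We use it to derive error bounds and pattern recovery results in which the degree of the graph is replaced by an effective degree, which can remain bounded even for complete graphs.

We then consider hidden factor models, where the graph has order $p^2$ edges of size $1/p$. Graphical SLOPE with Benjamini--Hochberg weights recovers all zeros, signs and clusters from $n\asymp\log p$ observations, which is the optimal order, and estimates every entry with relative error $O(\sqrt{\log p/n})$. In contrast, for $n=o(p^2)$, no tuning of the graphical Lasso, SCAD or MCP estimates the edge weights asymptotically better than the zero vector. A counterexample shows that equal edges which are not related by a symmetry can fail to be clustered, however fast $n$ grows with $p$. With a rank-based input, the positive results hold for elliptical data without moment assumptions.
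\end{abstract}

\section{Introduction}

The conditional independence graph of a Gaussian vector $X\sim\mathcal N_p(0,\Sigma)$ is the support of its precision matrix $\Theta_0=\Sigma^{-1}$. When $p$ is large relative to the sample size $n$, the standard estimator of $\Theta_0$ is the graphical Lasso (GLASSO) \cite{FHT}. Its guarantees rely on the graph being sparse \cite{Rothman,Ravikumar}.

A network can also be simple because many of its edges are equal. This is the idea behind colored graphical models \cite{HL}, and the most natural source of such equalities is symmetry. Assets exposed to the same risk factor are exchangeable, for instance, and a stationary field is invariant under translations. Usually the symmetry is unknown, and the graph need not be sparse.

Graphical SLOPE (GSLOPE) \cite{Mazza,Riccobello} uses the sorted $\ell_1$ norm, which can set estimated edges exactly equal. Hejn\'y, Bonaccolto, Kremer, Paterlini, Bogdan and Wallin \cite{source} obtained the limit law of its error and of the associated pattern for fixed $p$, and posed the extension to growing $p$ as a problem. Their hidden factor simulation suggests that something new happens in that regime. There $p=300$, $n=1000$, and each vertex has $99$ neighbors. The partial correlations are close to $0.01$, about a third of $n^{-1/2}$. Sparse theory does not apply, yet the SLOPE estimates reproduce the edge weights better than GLASSO. This raises two questions. Which equalities does GSLOPE find in high dimensions, and how much does it gain by finding them?

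We answer these questions in three steps. First, we prove an exact identity (Theorem~\ref{thm:identity}). If the input matrix is entrywise close to its average over a group of signed permutations, GSLOPE returns the same estimate for the matrix and for its average. The tolerance is proportional to the size of the smallest orbit, and the statement holds for all groups at once. A single convex program thus enforces a symmetry that it was never given.

Second, we convert the identity into error bounds and pattern recovery guarantees that cover both dense and sparse symmetric models, without an irrepresentability condition (Theorem~\ref{thm:rates}). One of the error bounds extends to arbitrary clusters (Proposition~\ref{prop:general}).

Third, we show that the gain can be exponential. In hidden factor models, order $\log p$ observations suffice for GSLOPE (Theorem~\ref{thm:factor}), whereas GLASSO needs order $p^2$, even with oracle tuning (Theorem~\ref{thm:lasso}). We also show that equality of the edges, without symmetry, does not suffice for exact clustering (Proposition~\ref{prop:negative}).

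\subsection{Organization of the paper}
Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:theory} contains the general results, and Section~\ref{sec:factor} treats hidden factor models and the comparison with GLASSO. Section~\ref{sec:conclusion} summarizes and lists open questions. All proofs are in Appendix~\ref{sec:appendix}.

\section{Related literature}\label{sec:related}

The sorted $\ell_1$ penalty appears in regression as OSCAR \cite{BR} and SLOPE \cite{SLOPE}. Its minimax theory \cite{SC,BLT} concerns sparsity, where it improves on the Lasso with universal tuning by a logarithmic factor. Those bounds do not benefit from equal coefficients. Figueiredo and Nowak \cite{FN} showed that nearly identical predictors receive equal coefficients, and Mazza-Anthony et al.\ \cite{Mazza} applied this to nodewise regression. The tolerance in these results is one gap between consecutive weights. Ours is that gap multiplied by the size of an orbit, which can be of order $p^2$.

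Exact pattern recovery has been studied through irrepresentability conditions \cite{Vaiter,pattern,Unveiling}, and under weaker conditions for thresholded estimators \cite{GSST}. The closest work is that of Graczyk, Ko{\l}odziejek, Nakashima and Wilczy\'nski \cite{GKNW}, who extend the primal--dual witness method of \cite{Ravikumar} to polyhedral penalties on precision matrices, including SLOPE. They assume a generalized irrepresentability condition and control the remainder in an expansion of the matrix inverse. Their face-stability threshold measures the room around one distinguished point of a face of the dual ball, and it leads them to recommend OSCAR weights. Our Lemma~\ref{lem:room} is in the same spirit, but provides room around every invariant point of the ball. This lets us use the exact solution of the symmetrized problem as the witness, so that neither irrepresentability nor an expansion is needed.

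Gaussian models with group symmetry go back to Andersson \cite{Andersson}, and their graphical versions are the RCOP models of \cite{HL}. Shah and Chandrasekaran \cite{ShC} quantified the benefit of averaging over a known group. Bayesian selection of an unknown group is developed in \cite{GIKM}. For sign changes, the link between invariance and exact zeros underlies covariance thresholding for GLASSO \cite{MH} and its generalization by Vu \cite{Vu}. Our identity also produces exact equalities among nonzero entries.

Finally, the partition in a block covariance model can be learned from order $\log p$ observations by clustering methods designed for that model \cite{Bunea}. We show that a general-purpose penalized likelihood does this without being told that there are blocks. Hein\"avaara et al.\ \cite{Heinavaara} documented that $\ell_1$ methods select graphs poorly under latent-variable-like dependence. Theorem~\ref{thm:lasso} concerns estimation error and identifies the order of the sample size below which all tunings fail.

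\section{Theoretical results}\label{sec:theory}

\subsection{Precision estimation by SLOPE}

Let $p\ge3$ and $m=p(p-1)/2$. We write $\theta=\vp(\Theta)\in\mathbb R^m$ for the strictly lower-triangular entries of a symmetric matrix $\Theta$, indexed by pairs $e=\{i,j\}$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\rm row}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. The pattern $\patt(\Theta)$ records the signs of the entries of $\theta$ and the ranking of their magnitudes, including ties. A \emph{cluster} is a maximal set of entries of equal magnitude.

For weights $\lambda_1\ge\dots\ge\lambda_m>0$ and a symmetric matrix $S$ with unit diagonal, the GSLOPE estimator is
\begin{equation}\label{eq:gslope}
\hT(S)=\underset{\Theta\succ0}{\operatorname{argmin}}\Big\{\tfrac12\tr(S\Theta)-\tfrac12\log\det\Theta+J(\theta)\Big\},\qquad J(\theta)=\sum_{j=1}^m\lambda_j|\theta|_{(j)},
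\end{equation}
where $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$. The objective is strictly convex. It has a minimizer whenever $\|S-\Sigma'\|_{\max}\le\lambda_m$ for some $\Sigma'\succ0$ with unit diagonal, because it then dominates the coercive function $\frac12\tr(\Sigma'\Theta)-\frac12\log\det\Theta$. This includes every positive semidefinite $S$. We put
\[
\gamma_L=\min_{1\le j<L}(\lambda_j-\lambda_{j+1}),\qquad \varrho=\lambda_1/\lambda_m .
\]
The Benjamini--Hochberg (BH) weights with level $q\in(0,1)$ and strength $\alpha>0$ are
\begin{equation}\label{eq:BH}
\lambda_j=\alpha\zeta_j,\qquad \zeta_j=\Phi^{-1}\Big(1-\frac{qj}{2m}\Big).
\end{equation}

We work with standardized variables, as in the empirical part of \cite{source}. Thus $\Sigma\succ0$ is a correlation matrix and $\Theta_0=\Sigma^{-1}$. The positive results use the data only through the event
\begin{equation}\label{eq:event}
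\|S-\Sigma\|_{\max}\le\eps .
\end{equation}
For $\eps=C_0\sqrt{\log p/n}$, with $C_0$ an absolute constant, this event has probability at least $1-1/p$ in two standard settings with $n\ge2$ independent observations.
\begin{enumerate}[label=(\Alph*)]
\item The data are $\mathcal N_p(0,\Sigma)$ and $S_{ij}=x_i^Tx_j/(\|x_i\|_2\|x_j\|_2)$, where $x_i\in\mathbb R^n$ holds the observations of variable $i$. The bound follows from Bernstein's inequality.
\item The data have a continuous elliptical law with shape correlation matrix $\Sigma$, and $S_{ij}=\sin(\pi\hat\tau_{ij}/2)$, where $\hat\tau_{ij}$ is Kendall's tau \cite{LHZ}. No moments are needed, so all multivariate $t$ laws are included.
\end{enumerate}
Statements about sample size refer to this value of $\eps$.

\subsection{Exact adaptation to an unknown group}

Let $\Gamma$ be a group of signed permutation matrices of size $p$. A matrix $A$ is \emph{invariant} if $gAg^T=A$ for all $g\in\Gamma$. The average
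\[
A^\Gamma=\frac1{|\Gamma|}\sum_{g\in\Gamma}gAg^T
\]
is the orthogonal projection onto the invariant matrices. The group acts on $\vp(A)$ by signed permutations and divides the $m$ pairs into orbits. An invariant vector has constant magnitude on each orbit, and its restriction to an orbit is again invariant.

We call an orbit \emph{null} if every invariant vector vanishes on it. For example, if $\Gamma$ contains the sign change of a block of variables, then all pairs leaving that block lie in null orbits. Let $m_\Gamma$ be the number of pairs in non-null orbits, assumed to be at least $2$, and let $N$ be the smallest size of a non-null orbit.

\begin{theorem}\label{thm:identity}
Let $S$ be a symmetric matrix with unit diagonal, and let $\Gamma$ be any group of signed permutations for which $\hT(S^\Gamma)$ exists. If
\begin{equation}\label{eq:tolerance}
\|S-S^\Gamma\|_{\max}\le\min\Big\{\frac{\lambda_m}2,\ \frac{N\gamma_{m_\Gamma}}4\Big\},
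\end{equation}
then
\[
\hT(S)=\hT(S^\Gamma).
\]
In particular, $\hT(S)$ is invariant: it has constant magnitude on every orbit and vanishes on the null orbits.
\end{theorem}

Since $\tr(S\Theta)=\tr(S^\Gamma\Theta)$ for invariant $\Theta$, the matrix $\hT(S^\Gamma)$ is the estimate of an oracle that solves \eqref{eq:gslope} under the constraint of invariance. If $\Sigma$ is invariant, then \eqref{eq:event} implies
\begin{equation}\label{eq:avg}
\|S^\Gamma-\Sigma\|_{\max}\le\eps,\qquad \|S-S^\Gamma\|_{\max}\le2\eps .
\end{equation}
Consider the OSCAR weights $\lambda_j=\tau(2-j/m)$. With $\tau\ge8\eps/\delta$, the identity holds on \eqref{eq:event} for every group with $N\ge\delta m$ and every correlation matrix invariant under it. Nothing else is assumed about $\Sigma$.

\subsection{Estimation error and pattern recovery}

We measure the global error by the Stein loss
\[
\cE(\Theta)=\tr(\Sigma\Theta)-\log\det(\Sigma\Theta)-p,
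\]
which is twice the Gaussian Kullback--Leibler divergence. For a subspace $V\subset\mathbb R^m$, define the \emph{effective degree} $D(V)$ as the smallest $D\ge1$ such that
\begin{equation}\label{eq:D}
\|\Theta_0^{1/2}F\Theta_0^{1/2}\|\le D,\qquad \|\Theta_0^{1/2}F\Theta_0^{1/2}\|_F^2\le pD
\end{equation}
for all symmetric $F$ with zero diagonal, $\vp(F)\in V$ and $\|F\|_{\max}\le1$. If $V$ is supported on a graph of maximal degree $d\ge1$, then $D(V)\le d\|\Theta_0\|^2$. Equality constraints can make it far smaller.

\begin{theorem}\label{thm:rates}
Let $\Sigma$ be invariant under $\Gamma$, and let every orbit of vertices have at least $\omega p$ elements. Put $D=D(V)$, where $V$ consists of the invariant vectors supported on the edges of $\Theta_0$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $L=m_\Gamma$ and $8\lambda_1D\le1$;
\item $L=\min\{m,\lceil256\varrho^2\|\Sigma\|^2pD\rceil\}$ and $68\varrho\lambda_1D\|\Sigma\|\le\omega$.
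\end{enumerate}
If \eqref{eq:event} holds with $\eps\le\min\{\lambda_m/6,\,N\gamma_L/8\}$, then $\hT=\hT(S)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\hT=\hT(S^\Gamma)$.
\item $\cE(\hT)\le16\lambda_1^2pD$ and $\|\hT-\Theta_0\|_{\rm row}\le34\varrho\lambda_1D/\omega$.
\item Let $\eta=8\varrho\lambda_1pD/N$. Suppose that the magnitudes of $\theta_0$ on the orbits of edges differ from one another, and from zero, by more than $2\eta$. Then setting to zero the entries of $\hat\theta$ of magnitude at most $\eta$ yields exactly $\patt(\Theta_0)$.
\end{enumerate}
\end{theorem}

The threshold in (c) only removes small entries. All equalities are produced by the estimator itself. Case (i) is suited to dense graphs and case (ii) to sparse ones.

\begin{example}\label{ex:dense}
(Correlated factors) Divide the variables into $K$ groups, each of size at least $\delta p\ge2$, with membership matrix $A\in\{0,1\}^{p\times K}$. Let $\Sigma=A\Omega A^T+\diag(v)$ be a correlation matrix with $\Omega\succeq\delta I$ and $v_i\ge\delta$. The graph is typically complete, and $\|\Sigma\|$ is of order $p$.

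The permutations within groups give $\omega\ge\delta$ and $N\ge\delta^2p^2/4$. A matrix $F$ as in \eqref{eq:D} equals $AF_0A^T$ minus a diagonal matrix, where $F_0$ and the diagonal matrix have entries in $[-1,1]$. Since $K\le1/\delta$,
\[
|x^TFx|\le K\|A^Tx\|_2^2+\|x\|_2^2\le\delta^{-2}x^T\Sigma x,
\]
and hence $D\le\delta^{-4}$. Case (i) applies to the OSCAR weights with $\tau=16\eps/\delta^2$ once $n\ge C\log p$, with $C=C(\delta)$. Off the diagonal, the estimate is then exactly constant on each pair of groups, and $\|\hT-\Theta_0\|_{\rm row}\le C\sqrt{\log p/n}$.
\end{example}

\begin{corollary}\label{cor:sparse}
Let the graph have maximal degree $d\ge1$, let the eigenvalues of $\Sigma$ lie in $[\delta,1/\delta]$, and let $\Sigma$ be invariant under a group whose vertex orbits have at least $\delta p$ elements. Use the weights
\[
\lambda_j=\tau\{1+(1-j/L_0)_+\},\qquad L_0=\lceil1024\,\delta^{-4}pd\rceil,\qquad \tau=16\eps L_0/(\delta p).
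\]
There is $C=C(\delta)$ such that, for $n\ge Cd^4\log p$, conclusions (a)--(c) hold on \eqref{eq:event}, and both $\|\hT-\Theta_0\|_{\rm row}$ and $\eta$ are at most $Cd^2\sqrt{\log p/n}$. The same is true for the BH weights with $\alpha=C_1\eps d(\log p)^{3/2}$, with constants depending on $(\delta,q)$, if $\log p$ is replaced by $(\log p)^6$ in the sample size and in the bound.
\end{corollary}

The corollary covers well-conditioned stationary Markov fields on tori and other Cayley graphs, under an unknown labeling of the sites. The weights do not depend on the group.

\subsection{Clusters that need not come from a group}

The bound on the Stein loss holds for arbitrary patterns. Call a nonzero cluster of $\theta_0$, occupying the ranks $a+1,\dots,a+k$, \emph{large} if $k\ge2$ and $k(\lambda_j-\lambda_{j+1})\ge16\eps$ for $a<j<a+k$. Let $V$ consist of the vectors that are supported on the edges and proportional to $\sign(\theta_0)$ on each large cluster. Let $P$ be the orthogonal projection onto $V$.

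\begin{proposition}\label{prop:general}
Let $\Sigma\succ0$ be any correlation matrix. If \eqref{eq:event} holds, $2\eps\le\lambda_m$ and $8\lambda_1D(V)\le1$, then
\[
\cE(\hT)+4\eps\|(I-P)\hat\theta\|_1\le16\lambda_1^2\,pD(V).
\]
\end{proposition}

When all nonzero clusters are large, $V$ is the pattern space of $\theta_0$, and the second term is an $\ell_1$ version of the clustering error of \cite{source}.

\section{Hidden factor structure}\label{sec:factor}

\subsection{Exact pattern recovery with BH weights}

Divide the variables into $K$ blocks of sizes $b_a\ge2$, each driven by its own factor. That is, $\Sigma$ is block diagonal, and $\Sigma_{ij}=\sigma_i\sigma_j\rho_a$ for distinct $i,j$ in block $a$, with signs $\sigma_i=\pm1$. Every pair within a block is an edge, with
\[
(\Theta_0)_{ij}=-\sigma_i\sigma_j\,g_{b_a}(\rho_a),\qquad g_b(\rho)=\frac{\rho}{(1-\rho)(1+(b-1)\rho)} .
\]
We call $(b_a,\rho_a)$ the \emph{type} of block $a$. Let $s$ be the number of edges and put $\ell=\log(em/s)$, so that $1\le\ell\le\log(2eK)$. For a fixed $\delta\in(0,1/2)$, we assume:
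\begin{enumerate}[label=(H\arabic*)]
\item all $\rho_a$ lie in $[\delta,1-\delta]$, and each type accounts for at least $\delta s$ edges;
\item the values $g_b(\rho)$ of different types differ by a factor of at least $1+\delta$.
\end{enumerate}
The correlation matrices in the simulations of \cite{source} are of this form, with a single type.

When all $\sigma_i=1$, let $\Gamma$ be generated by permutations within blocks, exchanges of blocks of the same type, and sign changes of whole blocks. In general, conjugate this group by $\diag(\sigma)$.

\begin{theorem}\label{thm:factor}
Assume (H1) and (H2), and use the BH weights \eqref{eq:BH}. There is $C=C(\delta,q)$ such that, on the event \eqref{eq:event} and for every $\alpha$ with
\begin{equation}\label{eq:window}
C\eps\sqrt\ell\le\alpha\le\frac1{C\sqrt\ell},
\end{equation}
we have
\[
\patt(\hT)=\patt(\Theta_0),\qquad |\hT_{ij}-(\Theta_0)_{ij}|\le C\alpha\sqrt\ell\,|(\Theta_0)_{ij}|\quad\text{for all }i,j.
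\]
Moreover, $\hT=(S^\Gamma+F)^{-1}$, where $F$ has zero diagonal and $F_e$ is $\sign(\hat\theta_e)$ times the mean of the weights at the ranks of the cluster of $e$.
\end{theorem}

No thresholding is involved. The range \eqref{eq:window} is nonempty once $n\ge C'\ell^2\log p$. For bounded $K$ this is $n\gtrsim\log p$, and for any $K$ it suffices that $n\gtrsim(\log p)^3$. Since $F$ can be read from $\hT$, the shrinkage can also be removed exactly: $\hT^{-1}-F$ is the unpenalized oracle average $S^\Gamma$.

\begin{remark}\label{rem:fano}
The order $\log p$ cannot be improved by any method, by a standard argument (compare \cite{Bunea}). Take $K\ge2$ blocks of one type with $b=p/K\ge3$ and all $\sigma_i=1$. For $i=1,\dots,b$, form $\Sigma_i$ by exchanging the $i$th variables of the first two blocks. These $b$ models have distinct patterns, and the divergence of $\mathcal N_p(0,\Sigma_i)$ from $\mathcal N_p(0,\Sigma)$ is
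\[
\tfrac12\tr(\Theta_0(\Sigma_i-\Sigma))=2\rho(b-1)g_b(\rho)\le2/\delta .
\]
By Fano's inequality, every estimator of the pattern errs on one of them with probability at least $1-(2n/\delta+\log2)/\log b$.
\end{remark}

\subsection{Comparison with the graphical Lasso}

Fix $B\ge1$. Let $\mathcal L(S)$ be the set of all $\Theta\succ0$ such that $\Theta^{-1}$ has unit diagonal and, for some $\tau\ge0$,
\begin{equation}\label{eq:l1type}
\big|(\Theta^{-1}-S)_{ij}-\tau\sign(\Theta_{ij})\big|\le B|\Theta_{ij}|\qquad\text{whenever }i\ne j\text{ and }\Theta_{ij}\ne0 .
\end{equation}
This set contains the whole GLASSO path. It also contains, at every tuning, all stationary points of the likelihood with an off-diagonal SCAD or MCP penalty whose derivative is $B$-Lipschitz on $(0,\infty)$.

\begin{theorem}\label{thm:lasso}
Consider setting (A) along any sequence of models with $(\Theta_0)_{ii}\le B$ and $|(\Theta_0)_{ij}|\le B/p$ for $i\ne j$. If $n\to\infty$ and $n/p^2\to0$, then for every $\eta>0$,
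\[
\mathbb P\Big[\inf_{\Theta\in\mathcal L(S)}\|\theta-\theta_0\|_2\ge\|\theta_0\|_2-\eta\Big]\to1 .
\]
\end{theorem}

A model with a fixed number $K$ of equal blocks and a fixed $\rho$ satisfies the assumptions of both theorems, and $\|\theta_0\|_2^2\to K/(2(1-\rho)^2)$. Taking $\alpha$ at the lower end of \eqref{eq:window} gives the following separation.

\begin{corollary}\label{cor:gap}
In this model and in setting (A), let $n/\log p\to\infty$ and $n/p^2\to0$. Then
\[
\frac{\|\hat\theta^{\,\rm GSLOPE}-\theta_0\|_2}{\|\theta_0\|_2}=O_P\Big(\sqrt{\frac{\log p}n}\Big),
\qquad
\inf_{\tau>0}\frac{\|\hat\theta^{\,\rm GLASSO}_\tau-\theta_0\|_2}{\|\theta_0\|_2}\ge1-o_P(1).
\]
\end{corollary}

The order $p^2$ is sharp, since the unpenalized estimator is consistent for $\theta_0$ when $n/p^2\to\infty$. The lower bound concerns the penalized estimates themselves. It does not apply to a procedure that extracts connected components and then refits a block model of known form.

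\subsection{Equality without symmetry}

Assumption (H2) excludes blocks of different types with the same edge weight. Such edges belong to one cluster, although no symmetry relates them. The next result shows that this exclusion cannot be dropped.

\begin{proposition}\label{prop:negative}
Let $p=9k$ and all $\sigma_i=1$. Take $3k$ blocks of size $2$ and $k$ blocks of size $3$, with correlations chosen so that every edge of $\Theta_0$ equals $-2/9$. In setting (A), with BH weights of fixed level $q$,
\[
\mathbb P\big[\patt(\hT)=\patt(\Theta_0)\text{ for some }\alpha>0\big]\to0
\]
as $n,p\to\infty$ at any relative rate.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

In high dimensions, GSLOPE behaves like an estimator that knows the symmetry group of the model, provided that the orbits are large and the weights decrease fast enough. This yields exact clustering without irrepresentability. In hidden factor models, it reduces the sample size needed to estimate the edges from order $p^2$ for GLASSO to order $\log p$. Large clusters that do not come from a symmetry still enter the error bound, but BH weights may fail to reproduce them exactly.

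Our results concern the convex objective \eqref{eq:gslope} with standardized input, and they handle heavy tails through ranks. They do not cover the nonconvex $t$-likelihood estimator TSLOPE of \cite{source}. We also do not know whether the factor $d^4$ in Corollary~\ref{cor:sparse} can be reduced.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{The dual ball and the proof of the identity}

Let $\Lambda(k)=\lambda_1+\dots+\lambda_k$, with $\Lambda(0)=0$. The unit ball of the norm dual to $J$ is
\[
\cB=\Big\{z\in\mathbb R^m:\ \sum_{e\in A}|z_e|\le\Lambda(|A|)\text{ for every set }A\text{ of pairs}\Big\};
\]
see \cite{pattern}. It is convex and contains all signed permutations of $\lambda$. The subdifferential of $J$ at $\theta$ consists of the $z\in\cB$ with $z^T\theta=J(\theta)$. Hence $\Theta\succ0$ equals $\hT(S)$ if and only if
\begin{equation}\label{eq:kkt}
\Theta^{-1}\text{ has unit diagonal},\qquad z:=\vp(\Theta^{-1}-S)\in\cB,\qquad z^T\theta=J(\theta).
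\end{equation}

The key fact is that an invariant point of $\cB$, even on the boundary, can be moved a definite distance in every direction orthogonal to the invariant vectors.

\begin{lemma}\label{lem:room}
Let $z\in\cB$ be invariant. Let $w$ be orthogonal to all invariant vectors, with $\|w\|_\infty\le t\le\lambda_m/2$. Suppose that $H=\{e:|z_e|>\lambda_m-t\}$ has at most $L$ elements, where $2\le L\le m$, and that $4t\le N\gamma_L$. Then $z+w\in\cB$.
\end{lemma}

\begin{proof}
We verify the inequality defining $\cB$ for each set $A$. A pair outside $H$ contributes at most $\lambda_m$ to its left side and at least $\lambda_m$ to its right side. We may therefore assume $A\subset H$. The set $H$ is a union of non-null orbits $O$. Put
\[
a_O=|A\cap O|,\qquad v=\sum_{O\subset H}a_O(|O|-a_O).
\]

\textbf{Step 1:} (Effect of the perturbation). On $H$ we have $|z_e|>t$, so $|z_e+w_e|=|z_e|+\sign(z_e)w_e$. The restriction of $\sign(z)$ to $O$ is invariant, so the terms $\sign(z_e)w_e$ sum to zero over $O$. Their sum over $A\cap O$ is thus at most
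\[
t\min\{a_O,|O|-a_O\}\le\frac{2t}{|O|}\,a_O(|O|-a_O).
\]
Consequently,
\begin{equation}\label{eq:cost}
\sum_{e\in A}|z_e+w_e|\le\sum_{e\in A}|z_e|+\frac{2t}N\,v .
\end{equation}

\textbf{Step 2:} (Slack at $z$). Form a random set $R\subset H$ by including each whole orbit $O$ independently with probability $a_O/|O|$. Then $\mathbb E|R|=|A|$ and $\Var|R|=v$. The sequence $\Lambda(k)+\gamma_Lk^2/2$ is concave on $\{0,\dots,L\}$. Since $|z|$ is constant on orbits and $z\in\cB$, Jensen's inequality gives
\[
\sum_{e\in A}|z_e|=\mathbb E\sum_{e\in R}|z_e|\le\mathbb E\Lambda(|R|)\le\Lambda(|A|)-\frac{\gamma_L}2\,v .
\]
Together with \eqref{eq:cost} and $2t/N\le\gamma_L/2$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
With input $S^\Gamma$, the objective in \eqref{eq:gslope} is invariant under $\Gamma$. Its unique minimizer $\bT$ is therefore invariant, and so is $z=\vp(\bT^{-1}-S^\Gamma)\in\cB$. In particular, $z$ has at most $m_\Gamma$ nonzero entries. The vector $w=\vp(S^\Gamma-S)$ is orthogonal to all invariant vectors. By \eqref{eq:tolerance} and Lemma~\ref{lem:room} with $L=m_\Gamma$,
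\[
\vp(\bT^{-1}-S)=z+w\in\cB .
\]
Also $(z+w)^T\bar\theta=z^T\bar\theta=J(\bar\theta)$, and $\bT^{-1}$ has unit diagonal. Thus $\bT$ satisfies \eqref{eq:kkt} for the input $S$.
\end{proof}

\subsection{Proofs of the error bounds}

\begin{lemma}\label{lem:fenchel}
Let $f\in V$ with $\|f\|_\infty\le2\lambda_1$, and suppose $8\lambda_1D(V)\le1$. Then, for every $\Theta\succ0$,
\[
2f^T(\theta-\theta_0)\le\tfrac12\cE(\Theta)+8\lambda_1^2pD(V).
\]
\end{lemma}

\begin{proof}
Let $F$ be symmetric with zero diagonal and $\vp(F)=f$. Put $M=2\Theta_0^{1/2}F\Theta_0^{1/2}$ and $\Psi=\Sigma^{1/2}\Theta\Sigma^{1/2}$. By \eqref{eq:D}, $\|M\|\le1/2$ and $\|M\|_F^2\le16\lambda_1^2pD(V)$. We have
\[
4f^T(\theta-\theta_0)-\cE(\Theta)=\log\det\Psi-\tr((I-M)\Psi)+p-\tr M .
\]
The right side is largest at $\Psi=(I-M)^{-1}$, where it equals $-\log\det(I-M)-\tr M$. This is at most $\|M\|_F^2$, because $-\log(1-x)-x\le x^2$ for $|x|\le1/2$.
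\end{proof}

We also use the usual basic inequality. Let $S'$ have unit diagonal, and put $\Theta=\hT(S')$, $u=\theta-\theta_0$ and $\xi=\vp(S'-\Sigma)$. Comparing the objective at $\Theta$ and at $\Theta_0$ gives
\begin{equation}\label{eq:basic}
\cE(\Theta)+2\xi^Tu+2J(\theta)-2J(\theta_0)\le0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
In both cases $8\lambda_1D\le1$. By \eqref{eq:avg}, the invariant matrix $\bT=\hT(S^\Gamma)$ exists. Put $\overline\Sigma=\bT^{-1}$, $U=\bT-\Theta_0$ and $u=\vp(U)$. We prove the error bounds for $\bT$ and then show that $\hT=\bT$.

\textbf{Step 1:} (Stein loss and $\ell_1$ error). Let $T$ be the support of $\theta_0$. By the rearrangement and triangle inequalities,
\[
J(\bar\theta)\ge J(\bar\theta_T)+\lambda_m\|u_{T^c}\|_1\ge J(\theta_0)-\lambda_1\|u_T\|_1+\lambda_m\|u_{T^c}\|_1 .
\]
Inserting this in \eqref{eq:basic} and using $2\eps\le\lambda_m$ yields $\cE(\bT)+\lambda_m\|u\|_1\le4\lambda_1\|u_T\|_1$. The vector $f=2\lambda_1\sign(u_T)$ is invariant and supported on $T$, so it lies in $V$. Lemma~\ref{lem:fenchel} now gives
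\begin{equation}\label{eq:l1}
\cE(\bT)\le16\lambda_1^2pD,\qquad \|u\|_1\le8\varrho\lambda_1pD .
\end{equation}

\textbf{Step 2:} (Row sums). The absolute row sums of an invariant matrix are constant on each vertex orbit. Hence
\[
\sum_{j\ne i}|U_{ij}|\le\frac{2\|u\|_1}{\omega p}\le\frac{16\varrho\lambda_1D}\omega .
\]
If $F$ is the off-diagonal sign matrix of $\Theta_0$, then $2\|\theta_0\|_1=\tr(\Theta_0F)\le pD$ by \eqref{eq:D}. So $\sum_{j\ne i}|(\Theta_0)_{ij}|\le D/\omega$. Both $\overline\Sigma$ and $\Sigma$ have unit diagonal, and $\bT\,\overline\Sigma=\Theta_0\Sigma=I$. Therefore
\[
U_{ii}=-\sum_{j\ne i}U_{ij}\overline\Sigma_{ij}-\sum_{j\ne i}(\Theta_0)_{ij}(\overline\Sigma-\Sigma)_{ij}.
\]
Here $|\overline\Sigma_{ij}|\le1$, and $\|\overline\Sigma-\Sigma\|_{\max}\le\lambda_1+\eps\le2\lambda_1$ by \eqref{eq:kkt}. It follows that $\|U\|_{\rm row}\le34\varrho\lambda_1D/\omega$.

\textbf{Step 3:} (The identity). In case (i), apply Theorem~\ref{thm:identity} and \eqref{eq:avg}. In case (ii), Step 2 shows that $\Psi=\Sigma^{1/2}\bT\Sigma^{1/2}$ satisfies $\|\Psi-I\|\le\|\Sigma\|\,\|U\|_{\rm row}\le1/2$. Taylor's formula gives $(1/x-1)^2\le8(x-1-\log x)$ for $x\ge1/2$. Thus
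\[
\|\overline\Sigma-\Sigma\|_F^2\le\|\Sigma\|^2\|\Psi^{-1}-I\|_F^2\le8\|\Sigma\|^2\cE(\bT)\le128\|\Sigma\|^2\lambda_1^2pD .
\]
Let $z=\vp(\overline\Sigma-S^\Gamma)$. If $|z_e|>\lambda_m-2\eps$, then $|(\overline\Sigma-\Sigma)_e|>\lambda_m-3\eps\ge\lambda_m/2$. The number of such pairs is at most $2\|\overline\Sigma-\Sigma\|_F^2/\lambda_m^2$ and at most $m$, hence at most $L$. Lemma~\ref{lem:room} applies with $t=2\eps$ and $w=\vp(S^\Gamma-S)$. As in the proof of Theorem~\ref{thm:identity}, we conclude that $\hT=\bT$. This proves (a) and (b).

\textbf{Step 4:} (The pattern). The vector $u$ vanishes on null orbits and has constant magnitude on the others. By \eqref{eq:l1}, $\|u\|_\infty\le\|u\|_1/N\le\eta$. Under the separation assumption, thresholding removes exactly the non-edges, and the orbits of edges keep their signs and their strict order. Ties within orbits hold by (a).
\end{proof}

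\begin{lemma}\label{lem:BH}
The BH weights satisfy, for $1\le k\le m$ and $2\le L\le m$,
\[
\zeta_k\le\frac1k\sum_{j\le k}\zeta_j\le\sqrt{2\log\frac{em}{qk}},\qquad \gamma_L\ge\frac{\alpha}{L(1+\zeta_L)} .
\]
\end{lemma}

\begin{proof}
The bound $1-\Phi(x)\le\frac12e^{-x^2/2}$ gives $\zeta_j^2\le2\log(m/(qj))$. The first claim follows from Jensen's inequality and $k!\ge(k/e)^k$. For $j<L$, the inequality $\phi(x)\le(1+x)(1-\Phi(x))$, valid for $x\ge0$, gives
\[
\frac q{2m}=\int_{\zeta_{j+1}}^{\zeta_j}\phi(x)\,dx\le(\zeta_j-\zeta_{j+1})\phi(\zeta_L)\le(\zeta_j-\zeta_{j+1})(1+\zeta_L)\frac{qL}{2m}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We use case (ii) with $\omega=\delta$ and $D\le d/\delta^2$. The pairs of an orbit cover the vertex orbit of either endpoint, so $N\ge\delta p/2$.

The first weights have $\varrho\le2$, $L\le L_0$ and $\gamma_L\ge\tau/L_0$. Hence $N\gamma_L/8\ge\eps$, $\lambda_m\ge6\eps$ and $\varrho\lambda_1D\le Cd^2\eps$.

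For the BH weights, Lemma~\ref{lem:BH} gives $\varrho\le C\sqrt{\log p}$, $L\le Cpd\log p$ and $N\gamma_L\ge c\alpha/(d(\log p)^{3/2})$. For large $C_1$ the condition on $\eps$ holds, and $\varrho\lambda_1D\le Cd^2\eps(\log p)^{5/2}$.

In each case the stated sample size ensures (ii), and the bounds follow from (b) and (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Put $u=\hat\theta-\theta_0$ and $\xi=\vp(S-\Sigma)$. Let $f_e$ be $\sign((\theta_0)_e)$ times the mean weight at the ranks of the cluster of $e$ in $\theta_0$. Then $f\in V$ and $f^T\theta_0=J(\theta_0)$. Define
\[
w=(I-P)\big(\eps\sign((I-P)u)-\xi\big).
\]
We claim that $f+w\in\cB$.

Consider a large cluster of size $k$. There $|w_e|\le4\eps$, and the numbers $\sign((\theta_0)_e)w_e$ sum to zero. So any $j$ of them sum to at most $4\eps\min\{j,k-j\}$. Consecutive weights of the cluster differ by at least $16\eps/k$. The sum of its $j$ largest weights therefore exceeds $j$ times their mean by at least $8\eps j(k-j)/k\ge4\eps\min\{j,k-j\}$. Thus the vector with entries $\sign((\theta_0)_e)(f_e+w_e)$ is majorized by the weights of the cluster. By Rado's theorem \cite{MOA}, it is a convex combination of their permutations.

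On the other nonzero clusters $w=0$, and the same conclusion holds. On the non-edges, $f_e=0$ and $|w_e|\le2\eps\le\lambda_m$. Altogether, $f+w$ is a convex combination of signed permutations of $\lambda$, which proves the claim.

Since $w^T\theta_0=0$, we obtain $J(\hat\theta)-J(\theta_0)\ge(f+w)^Tu$. Moreover, $(\xi+w)^Tu=(P\xi)^Tu+\eps\|(I-P)u\|_1$ and $(I-P)u=(I-P)\hat\theta$. Inequality \eqref{eq:basic} becomes
\[
\cE(\hT)+2\eps\|(I-P)\hat\theta\|_1\le-2(f+P\xi)^Tu .
\]
As $\|f+P\xi\|_\infty\le\lambda_1+\eps\le2\lambda_1$, Lemma~\ref{lem:fenchel} completes the proof.
\end{proof}

\subsection{Proofs for the hidden factor model}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
The estimator is equivariant under sign changes, so we may take all $\sigma_i=1$. Below, $C_2$ and $C_3$ depend only on $(\delta,q)$, and $C\ge1$ is chosen last.

\textbf{Step 1:} (Reduction to $S^\Gamma$). The non-null orbits are the edge sets of the types, so $m_\Gamma=s$ and $N\ge\delta s$. By Lemma~\ref{lem:BH}, $N\gamma_s\ge\delta\alpha/(1+\zeta_s)\ge\alpha/(C_2\sqrt\ell)$. Also $\lambda_m=\alpha\Phi^{-1}(1-q/2)$. For large $C$, \eqref{eq:avg} and \eqref{eq:window} imply that $\hT(S^\Gamma)$ exists and that \eqref{eq:tolerance} holds. Hence $\hT(S)=\hT(S^\Gamma)$.

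\textbf{Step 2:} (A candidate). For a type $t$, let $r_t$ be the mean of $S$ over its edges, so that $|r_t-\rho_t|\le\eps$. By (H2), these edges form one cluster of $\theta_0$. Let $\bar\lambda_t$ be the mean weight at its ranks, and put $\hat\rho_t=r_t-\bar\lambda_t$. The cluster has at least $\delta s$ elements, so Lemma~\ref{lem:BH} gives
\[
|\hat\rho_t-\rho_t|\le\eps+\alpha\sqrt{2\log(em/(q\delta s))}\le C_2\alpha\sqrt\ell\le\delta/2
\]
for large $C$. Let $W\succ0$ be the block correlation matrix with parameters $\hat\rho_t$.

A block of size $b$ and correlation $\rho$ has an inverse with off-diagonal entries $-g_b(\rho)$ and diagonal entries
\[
\frac{1+(b-2)\rho}{(1-\rho)(1+(b-1)\rho)} .
\]
Both have logarithmic derivative at most $1/\rho+1/(1-\rho)$ in absolute value, uniformly in $b$. So each entry of $W^{-1}$ is within relative error $C_3\alpha\sqrt\ell$ of the corresponding entry of $\Theta_0$. For large $C$ this error is at most $\delta/4$, and (H2) gives $\patt(W^{-1})=\patt(\Theta_0)$.

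\textbf{Step 3:} (Optimality). The vector $z=\vp(W-S^\Gamma)$ equals $-\bar\lambda_t$ on the edges of type $t$ and zero elsewhere. It is an average of signed permutations of $\lambda$, so $z\in\cB$. Because $W^{-1}$ has the pattern of $\Theta_0$, we have $z^T\vp(W^{-1})=J(\vp(W^{-1}))$. By \eqref{eq:kkt}, $\hT(S^\Gamma)=W^{-1}=(S^\Gamma+F)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
We may assume $\eta<B$. Define the constants
\[
\kappa=\eta^2/B^2,\qquad r=\lfloor16B^2\rfloor+2,\qquad t^2=72r^2B^4\kappa^{-r^2}.
\]
Let $Q$ be the fraction of pairs of tuples $\mathcal I,\mathcal J\in\{1,\dots,p\}^r$ for which the smallest singular value of the submatrix $S_{\mathcal I\mathcal J}$ is at most $t/p$. We show that a single $\Theta\in\mathcal L(S)$ with
\begin{equation}\label{eq:good}
\|\theta-\theta_0\|_2<\|\theta_0\|_2-\eta
\end{equation}
forces $Q\ge\kappa^{r^2}/2$, and that $\mathbb EQ\to0$. Markov's inequality then gives the theorem.

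\textbf{Step 1:} (Many edges are selected). Let $T$ be the support of $\theta$. By \eqref{eq:good}, $\|(\theta_0)_{T^c}\|_2<\|\theta_0\|_2-\eta$, so $\|(\theta_0)_T\|_2>\eta$ and $|T|\ge\kappa p^2$. Hence, for some sign $\sigma$, the set $G$ of ordered pairs $i\ne j$ with $\sign(\Theta_{ij})=\sigma$ has at least $\kappa p^2$ elements. Also $\|\theta\|_2\le2\|\theta_0\|_2\le\sqrt2B$, so the off-diagonal part of $\Theta$ has Frobenius norm at most $2B$.

\textbf{Step 2:} (On these edges, $S$ is nearly of low rank). Let $\Delta$ be the diagonal part of $\Theta$. Since $\Theta_{ii}\ge1/(\Theta^{-1})_{ii}=1$, we can write $\Theta=\Delta^{1/2}(I+H)\Delta^{1/2}$ with $\|H\|_F\le2B$. At most $16B^2$ eigenvalues of $H$ are below $-1/2$. Every other eigenvalue $\mu$ satisfies $|(1+\mu)^{-1}-1|\le2|\mu|$. Therefore
\[
\Theta^{-1}=\Delta^{-1}+R_0+E_0,\qquad \operatorname{rank}R_0\le16B^2,\qquad \|E_0\|_F\le4B .
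\]
Put $R=R_0-\sigma\tau\mathbf 1\mathbf 1^T$, which has rank less than $r$. By \eqref{eq:l1type}, $S_{ij}=R_{ij}+E_{ij}$ for all $(i,j)\in G$, for a matrix $E$ with $\|E\|_F\le4B+2B^2\le6B^2$.

\textbf{Step 3:} (Many submatrices are nearly singular). Draw the $2r$ entries of $\mathcal I$ and $\mathcal J$ independently and uniformly. Let $d_j$ be the fraction of indices $i$ with $(i,j)\in G$. Two applications of Jensen's inequality, as in \cite{KST}, give
\[
\mathbb P[\mathcal I\times\mathcal J\subset G]\ge\Big(\frac1p\sum_jd_j^{\,r}\Big)^r\ge\kappa^{r^2}.
\]
The mean of $\|E_{\mathcal I\mathcal J}\|_F^2$ is $r^2\|E\|_F^2/p^2$, so $\|E_{\mathcal I\mathcal J}\|_F>t/p$ has probability at most $\kappa^{r^2}/2$. If $\mathcal I\times\mathcal J\subset G$, then $S_{\mathcal I\mathcal J}-E_{\mathcal I\mathcal J}=R_{\mathcal I\mathcal J}$ is singular. It follows that $Q\ge\kappa^{r^2}/2$.

\textbf{Step 4:} (Sampling noise rules this out). The assumptions force $p\to\infty$, so the fraction of $(\mathcal I,\mathcal J)$ with a repeated index tends to zero. Fix $2r$ distinct indices. Since $\|\Theta_0\|\le2B$, we have $\Sigma\succeq I/(2B)$. As $r$ is fixed and $n\to\infty$, the event
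\[
S_{\mathcal J\mathcal J}\succeq I/(4B),\qquad \|x_i\|_2\le2\sqrt n\quad(i\in\mathcal I)
\]
has probability tending to one, uniformly in the indices.

If the smallest singular value of $S_{\mathcal I\mathcal J}$ is at most $t/p$, then some row $i\in\mathcal I$ lies within distance $t\sqrt r/p$ of the span of the other rows. For each $i$, choose measurably a unit vector $v$ orthogonal to the other rows, and put $y=\sum_{j\in\mathcal J}v_jx_j/\|x_j\|_2$. The vector $y$ depends only on the other $2r-1$ variables. On the event above, such a row $i$ satisfies
\[
|x_i^Ty|\le\frac{2t\sqrt{rn}}p,\qquad \|y\|_2^2=v^TS_{\mathcal J\mathcal J}v\ge\frac1{4B}.
\]
Given those $2r-1$ variables, $x_i$ has independent Gaussian coordinates with variance at least $1/(\Theta_0)_{ii}\ge1/B$. When $\|y\|_2^2\ge1/(4B)$, the conditional density of $x_i^Ty$ is therefore at most $B$. The last display thus has probability at most $4Bt\sqrt{rn}/p\to0$. A union bound over the $r$ rows gives $\mathbb EQ\to0$.
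\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:negative}]
Let $\rho_b$ be the correlation in the blocks of size $b\in\{2,3\}$, so that $g_b(\rho_b)=2/9$ and $\rho_3=1/4$. Each type has $s/2=3k$ edges. Suppose that the pattern is recovered for some $\alpha$. Then $\hT$ is block diagonal, with all edges equal to some $-\vartheta<0$.

A positive definite matrix whose inverse has unit diagonal is determined by its off-diagonal entries, because its diagonal minimizes the strictly convex function $\tr\Theta-\log\det\Theta$. Each $g_b$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. So the blocks of $\hT^{-1}$ have constant correlation $\hat\rho_b=g_b^{-1}(\vartheta)$.

\textbf{Step 1:} (Both types are shrunk almost equally). By \eqref{eq:kkt}, the $s$ numbers $S_e-\hat\rho_b$ on the edges sum to $\Lambda(s)$, and any $j$ of them sum to at most $\Lambda(j)$. Each therefore lies in $[\lambda_s,\lambda_1]$, and their mean over a type is at most $2\Lambda(s/2)/s$. Here $\zeta_s\sim\sqrt{2\log p}$ and $\zeta_1\sim2\sqrt{\log p}$. By Lemma~\ref{lem:BH}, the mean over each type is $(1+o(1))\lambda_s$. Also $\lambda_1-\lambda_s\le\lambda_s$ for large $p$.

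Hence $\lambda_s$ is at least the range of the $3k$ sample correlations in the blocks of size $2$. These are independent, identically distributed and asymptotically normal on the scale $n^{-1/2}$. Since $k\to\infty$, their range multiplied by $\sqrt n$ tends to infinity in probability. On the other hand, $\mathbb E|S_e-\rho_b|=O(n^{-1/2})$, so the mean of $S_e-\rho_b$ over a type is $O_P(n^{-1/2})$. We conclude that
\begin{equation}\label{eq:equalshrink}
\rho_b-\hat\rho_b=(1+o_P(1))\lambda_s,\qquad b=2,3,
\end{equation}
uniformly over all $\alpha$ at which the pattern is recovered.

\textbf{Step 2:} (Equal edges require unequal shrinkage). By \eqref{eq:equalshrink}, we may assume $\hat\rho_b<\rho_b$. Since $g_2'\ge1$, we have $\rho_2-\hat\rho_2\le2/9-\vartheta$. For $0<x\le1/4$,
\[
g_3(\tfrac14)-g_3(x)=\frac89\cdot\frac{1+x/2}{1+x-2x^2}\,\big(\tfrac14-x\big)\le\frac89\big(\tfrac14-x\big).
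\]
Thus $\rho_3-\hat\rho_3\ge\frac98(2/9-\vartheta)\ge\frac98(\rho_2-\hat\rho_2)$. This contradicts \eqref{eq:equalshrink} outside an event of vanishing probability.
\end{proof}

\end{document}
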